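\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sel}{\hat{\mathcal{I}}}
\newcommand{\OU}{\mathsf{O}}
\newcommand{\Bs}{B^s_{2,\infty}(L)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Exact Communication Cost of Adaptive Estimation in Two Rounds}
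\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine, up to constants, how many bits two rounds of communication require for rate-optimal
estimation of a signal of unknown smoothness $s\in[s_{\min},s_{\max}]$ in the distributed white noise
model. With sample size $n$, any number $m$ of machines and $\kappa\ge0$ shared random bits, the optimal
expected number of bits per machine is of order
\[
n^{1/(1+2s)}+2^{-\kappa/2}\sqrt{D_*\log(eD_*)},\qquad D_*=\min\{m\log(em),\,n^{1/(1+2s_{\min})}\}.
\]
The two-round method of Kal, Szab\'o, Guhaniyogi, Pillai and Pati assumes
$m\le n^{1/(1+2s_{\max})}$ and sends order $n^{1/(1+2s)}\log n$ bits. Without shared randomness, ours
sends order $n^{1/(1+2s)}$ bits for up to order $n^{2/(1+2s_{\max})}/\log^2n$ machines. This limit is
exact if $s_{\max}\ge2s_{\min}+1/2$, and otherwise there is no limit. A third round always removes it.
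\end{abstract}

\section{Introduction}
When a data set is spread over many machines, a statistical procedure is judged both by its accuracy and
by the number of bits it moves. In nonparametric problems both depend on the smoothness of the unknown
function. For a signal of smoothness $s$ and total sample size $n$, the minimax squared error
$n^{-2s/(1+2s)}$ is attainable when each of the $m$ machines sends order $n^{1/(1+2s)}$ bits, and not with
fewer \cite{ZL18,SZ20,CW22}. The smoothness is usually unknown, and a single machine may hold too little
data to recognize it. The machines then have to spend bits on finding out how many bits to spend. This
paper asks how large that expense is.

For one round of communication the answer is known. Szab\'o and van Zanten \cite{SZ22} showed that, for
$m=n^\zeta$, the optimal rate and nearly optimal communication can be obtained together for smoothness
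below $1/(4\zeta)-1/2$, but not above. Cai and Wei \cite{CW22} proved that adaptation over a wide
collection of Besov classes costs order $m^3$ additional bits in total, that is, $m^2$ per machine. They
also found that interaction helps in a parametric problem with unknown variance \cite{CW22b}.

Kal, Szab\'o, Guhaniyogi, Pillai and Pati \cite{KSGPP}, whose work is the closest to ours, added a second
round. Their machines first report the empirical energy of each resolution level. The central machine
chooses a truncation level by a rule of Lepski type and then collects the coefficients below it. Under the
condition
\begin{equation}\label{eq:oldcond}
m\le n^{1/(1+2s_{\max})},
\end{equation}
they obtain the minimax rate for $s\in(s_{\min},s_{\max})$, and each machine sends
$O(n^{1/(1+2s)}\log n)$ bits with probability tending to one \cite[Theorems 4.1 and 4.2]{KSGPP}. This leaves
open whether \eqref{eq:oldcond} is a limit of two-round communication or only of the energy statistic, and
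what adaptation costs beyond it. We answer both questions. Our contributions are the following.
\begin{itemize}
\item \textbf{Adaptation for every number of machines.} We give a two-round estimator that attains the
minimax rate with no condition on $m$. Its expected cost per machine is $O(n^{1/(1+2s)}+\Delta)$, where
$\Delta$ is explicit and at most of order $\sqrt m\log(em)$. The same messages yield a posterior with the
optimal contraction rate.
\item \textbf{A matching lower bound.} Every rate-adaptive two-round protocol pays this cost, including
its logarithmic factors. The bound allows messages of variable length, unequal loads and unlimited feedback
from the central machine.
\item \textbf{The exact range of free adaptation.} For $m=n^\zeta$ and no shared randomness, two rounds
adapt at the non-adaptive cost if and only if $s_{\max}<\max\{1/\zeta-1/2,\ 2s_{\min}+1/2\}$.
Condition \eqref{eq:oldcond} reads $s_{\max}\le1/(2\zeta)-1/2$. Every two shared random bits halve
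$\Delta$, and three rounds make adaptation free for all $m$.
\end{itemize}

Several of our tools come from distributed testing. Dividing the coordinates among groups of machines is
the private-coin strategy of \cite{ACT20a}. Szab\'o, Vuursteen and van Zanten \cite{SVZ23} found the optimal
Gaussian detection rates for messages of fixed length and a fixed error probability, and their private-coin
rate suggests the order $\sqrt m$. Hiding a signal in directions that the messages describe poorly is an
idea from \cite{ACT20b,SVZ23}. Reducing the dimension with a short seed is the domain compression of
\cite{ACHST20}, of which Canonne and Nimitt \cite{CN26} recently gave a Gaussian version. For estimation we
need more than these testing results provide. The tests must tolerate small nonzero signals, and their
error probabilities must decrease with the dimension and the signal strength. The lower bound must follow
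events of polynomially small probability through a second round. We do this by Gaussian
hypercontractivity, and conclude with a Fisher information argument in the style of \cite{BHO20}.

Section~\ref{sec:model} describes the model and the protocols, and Section~\ref{sec:nonadaptive} gives the
benchmark for known smoothness. Section~\ref{sec:adaptive} contains the adaptive procedure and the main
results, and Section~\ref{sec:conclusion} some closing remarks. All proofs are in the Appendix.

\section{Distributed signal-in-white noise model}\label{sec:model}
We use the model of \cite{SZ19,KSGPP} and identify a function in $L^2[0,1]$ with its orthonormal wavelet
coefficients $\theta=(\theta_i)_{i\ge0}$, where $\theta_i\in\R^{2^i}$. Machine $k\in\{1,\dots,m\}$
observes $Y^{(k)}=(y_i^{(k)})_{i\ge0}$, with
\[
y_i^{(k)}=\theta_i+\sqrt{m/n}\,Z_i^{(k)},\qquad Z_i^{(k)}\sim\cN(0,\Id_{2^i})\ \text{independent}.
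\]
The loss is the squared $\ell_2$ norm, which equals the squared $L^2$ norm of the function. The signal
belongs to a Besov ball
\[
\Bs=\Big\{\theta:\ \sup_{i\ge0}2^{2is}\|\theta_i\|^2\le L\Big\},\qquad s\in\cS=[s_{\min},s_{\max}].
\]
Here $L>0$ and $0<s_{\min}<s_{\max}<\infty$ are fixed, while $n\ge2$ and $m\ge1$ are arbitrary. We write
\[
d_s=n^{1/(1+2s)},\qquad N=d_{s_{\min}},\qquad I=\lfloor\log_2N\rfloor,
\]
so that the minimax risk is of order $d_s/n$. It is convenient to standardize:
\[
x_i^{(k)}=\sqrt{n/m}\,y_i^{(k)}\sim\cN(\mu_i,\Id),\qquad \mu_i=\sqrt{n/m}\,\theta_i,\qquad
a_i=\frac{n\|\theta_i\|^2}{2^i}=\frac{m\|\mu_i\|^2}{2^i}.
\]
The number $a_i$ is the signal-to-noise ratio of level $i$ in the pooled data.

A \emph{two-round protocol with $\kappa$ shared bits}, for an integer $\kappa\ge0$, has the following form.
All parties see a seed $U$, uniform on $\{0,\dots,K-1\}$ with $K=2^\kappa$. Machine $k$ has private
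randomness $\omega_k$, and the central machine has $\omega_0$. These variables and the data are independent.
\begin{enumerate}
\item Machine $k$ sends a finite binary string $M_k$, computed from $(Y^{(k)},\omega_k,U)$. The central
machine replies with any function of $(M_1,\dots,M_m,\omega_0,U)$.
\item Machine $k$ sends a finite binary string $M_k'$, computed from $(Y^{(k)},\omega_k,U)$ and the reply.
The estimator $\hat\theta$ is a function of all the messages, $\omega_0$ and $U$.
\end{enumerate}
Empty strings are allowed. The cost of machine $k$ is $\hat B_k=|M_k|+|M_k'|$, and as in \cite{SZ22,CW22}
we measure it in expectation. Our lower bound does not charge for the reply, and the reply in our procedure
has only $I+1$ bits. The setting of \cite{KSGPP} is $\kappa=0$.

\section{Non-adaptive distributed method}\label{sec:nonadaptive}
We transmit real numbers by randomized rounding. Let $q(x)=\lfloor x+\upsilon\rfloor$, where $\upsilon$ is
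uniform on $[0,1)$ and is drawn privately and afresh at each use. Vectors are rounded coordinatewise. An
integer $z$ is sent in a prefix code of length $O(1+\log(1+z^2))$, such as the Elias code. The rounding is
unbiased, so its errors average out across machines as the noise does. There is therefore no need for
$\log n$ digits per coefficient.

For a set $\mathcal I\subset\{0,\dots,I\}$ of levels, let each machine send $q(x_i^{(k)})$ for
$i\in\mathcal I$, and put
\begin{equation}\label{eq:est}
\hat\theta_i(\mathcal I)=\one\{i\in\mathcal I\}\,\frac1{\sqrt{mn}}\sum_{k=1}^mq(x_i^{(k)}).
\end{equation}
If $s$ is known, the choice $\mathcal I=\{i:2^i\le d_s\}$ gives risk $O(d_s/n)$ at expected cost $O(d_s)$
per machine; see Lemma~\ref{lem:round} and \eqref{eq:Gamma}. A second round cannot reduce this cost.

\begin{proposition}\label{prop:bench}
For every $C_1>0$ there are $c,n_0>0$, depending only on $C_1,L,s_{\min},s_{\max}$, with the following
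property. If $n\ge n_0$, $s\in\cS$, and a two-round protocol has risk at most $C_1d_s/n$ on $\Bs$, then
\[
\sup_{\theta\in\Bs}\frac1m\sum_{k=1}^mE_\theta\hat B_k\ge c\,d_s .
\]
\end{proposition}

This benchmark is known in substance: see \cite{CW22} for one round and \cite{BGMNW16,BHO20} for
interactive estimation of a Gaussian mean. We derive it from a lemma that is needed later in any case.

\section{Adaptive distributed methods}\label{sec:adaptive}
The cost of not knowing $s$ turns out to be
\begin{equation}\label{eq:Delta}
\Delta=\sqrt{\frac{D_*\log(eD_*)}{K}},\qquad D_*=\min\{m\log(em),N\}.
\end{equation}
In particular, $\Delta\asymp\sqrt m\log(em)$ when $\kappa=0$ and $m\log(em)\le N$.

\subsection{Frequentist adaptation}\label{sec:freq}
The first round looks for the levels at which $a_i$ is large, and the second round applies \eqref{eq:est} to
them. We first explain the design informally, for $\kappa=0$. Selecting a level of dimension $D$ by mistake
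costs $D$ bits per machine, so such a mistake should have probability polynomially small in $D$. The local
energies estimate $a_i$ with a standard error of about $\sqrt{m/D}$, which is accurate enough when
$D\gtrsim m\log D$. At lower levels we let each machine report only $b$ coordinates, and we average across
machines \emph{before} forming a quadratic statistic. The standard error is then about $\sqrt D/b$, so
$b\asymp\sqrt{D\log D}$ suffices. The highest level treated in this way has dimension of order $D_*$, which
leads to \eqref{eq:Delta}.

For the formal definition, fix $i\le I$. Let $D=2^i$, and let $h$ be the smallest power of two with
$h\ge i+1$. Then $h\le D\le 2^h$ and $h\le2(i+1)$. Call the level \emph{high} if $2D>mh$ and \emph{low}
otherwise. Each level has a power of two $K_i$ and one statistic $T_{i,t}$ for each \emph{scale}
$t\in\{1,2,4,\dots,K_i\}$.

\paragraph{High levels.} Here $K_i=1$, and we use a rounded version of the energy statistic of
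\cite{KSGPP}. Each machine sends one integer, and the central machine forms
\begin{equation}\label{eq:high}
T_{i,1}=\frac1{\sqrt D}\sum_{k=1}^mq\bigg(\frac{\|x_i^{(k)}\|^2-D}{\sqrt D}\bigg).
\end{equation}

\paragraph{Low levels.} Here $K_i=\min\{K,D/h\}$ and $u=U\bmod K_i$. For each scale $t$ put $R_t=tD/K_i$,
and let $b_t$ be the smallest power of two with
\[
b_t\ge\max\{h,\sqrt{R_th}/t\}.
\]
Since $R_t\ge h$ is a power of two, $b_t$ divides $R_t$. Moreover $R_t/b_t\le D/h\le m/2$. Fix in advance
$R_t\times D$ matrices $H_{t,0},\dots,H_{t,K_i-1}$ with orthonormal rows, as provided by
Lemma~\ref{lem:frames}. Divide $\{1,\dots,R_t\}$ into blocks of size $b_t$. To each block assign two groups
of $r_t=\lfloor mb_t/(2R_t)\rfloor\ge1$ machines, with all groups for this pair $(i,t)$ disjoint. A machine
$k$ in one of these groups sends the rounded coordinates of $H_{t,u}x_i^{(k)}$ in its block. Averaging
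within the first groups gives a vector $\bar q\in\R^{R_t}$, and the second groups give $\bar q'$. Put
\begin{equation}\label{eq:low}
T_{i,t}=\frac m{R_t}\langle\bar q,\bar q'\rangle .
\end{equation}
When $\kappa=0$ there is a single scale, and one may take $H_{1,0}=\Id$. When there is a seed, a projection
of small rank can miss a strong signal. The larger scales guard against this at little cost.

For a universal constant $\tau$, specified in Lemma~\ref{lem:test}, the selected set and the estimator are
\begin{equation}\label{eq:select}
\sel=\{i\le I:\ T_{i,t}>\tau t\ \text{for some scale }t\},\qquad \hat\theta=\hat\theta(\sel).
\end{equation}
Algorithm~\ref{algo} summarizes the procedure. It uses neither $L$ nor $s_{\max}$.

\begin{algorithm}[ht]
\caption{Two-round adaptation for any number of machines}\label{algo}
Round 1: for every level $i\le I$ and scale $t$, the machines send the integers needed for
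\eqref{eq:high} or \eqref{eq:low}\;
The central machine computes $\sel$ from \eqref{eq:select} and announces it with $I+1$ bits\;
Round 2: machine $k$ sends $q(x_i^{(k)})$ for all $i\in\sel$\;
The central machine returns $\hat\theta(\sel)$ from \eqref{eq:est}\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is a constant $C$, depending only on $L,s_{\min},s_{\max}$, such that for all $n\ge2$, $m\ge1$,
$\kappa\ge0$ and $s\in\cS$, Algorithm~\ref{algo} satisfies
\[
\sup_{\theta\in\Bs}E_\theta\|\hat\theta-\theta\|^2\le Cn^{-2s/(1+2s)},\qquad
\sup_{\theta\in\Bs}\max_{k\le m}E_\theta\hat B_k\le C\big(n^{1/(1+2s)}+\Delta\big).
\]
\end{theorem}

Under \eqref{eq:oldcond} we have $\Delta=o(d_s)$. In that range the theorem gives the risk bound of
\cite{KSGPP} and saves their factor $\log n$ in communication. Their guarantee in probability follows by
Markov's inequality.

\subsection{Optimality}\label{sec:opt}
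The next result shows that no two-round protocol does better, even if the cost is averaged over the
machines.

\begin{theorem}\label{thm:lower}
For every $C_1>0$ there are $c,n_0>0$, depending only on $C_1,L,s_{\min},s_{\max}$, such that the following
holds for all $n\ge n_0$, $m\ge1$ and $\kappa\ge0$. If a two-round protocol with $\kappa$ shared bits
satisfies
\[
\sup_{\theta\in\Bs}E_\theta\|\hat\theta-\theta\|^2\le C_1n^{-2s/(1+2s)}\qquad\text{for all }s\in\cS,
\]
then
\[
\sup_{\theta\in\Bs}\frac1m\sum_{k=1}^mE_\theta\hat B_k\ge c\big(n^{1/(1+2s)}+\Delta\big)
\qquad\text{for all }s\in\cS.
\]
\end{theorem}

The proof compares the zero signal with a random signal at a level of dimension $D\asymp D_*$. To estimate
the random signal, a fixed fraction of the machines must send order $D$ bits. At zero, a protocol with cost
below $c\Delta$ does so only with polynomially small probability. We show that the first-round messages,
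together with all the data of any one machine, cannot raise this probability to a constant. The change of
measure is in the spirit of the constrained risk inequality of Brown and Low \cite{BL96}, with message
length in place of one of the risks.

Say that adaptation is \emph{free} along a sequence $m=m_n$, $\kappa=\kappa_n$ if there are protocols with
risk $O(d_s/n)$ and $\max_kE_\theta\hat B_k=O(d_s)$, uniformly over $s\in\cS$ and $\theta\in\Bs$.

\begin{corollary}\label{cor:free}
Two-round adaptation is free if and only if $\Delta=O(d_{s_{\max}})$. In particular:
\begin{enumerate}
\item[(i)] If $\kappa=0$ and $s_{\max}\ge2s_{\min}+1/2$, it is free if and only if
\[
m=O\big(n^{2/(1+2s_{\max})}/\log^2n\big).
\]
\item[(ii)] If $s_{\max}<2s_{\min}+1/2$, it is free for every $m$ and $\kappa$.
\item[(iii)] If $\kappa\ge\log_2\min\{m,N\}$, it is free for every $m$ and $\cS$. Consequently, three rounds
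without shared randomness always give free adaptation.
\end{enumerate}
\end{corollary}

For example, take $m=\sqrt n$, $\kappa=0$ and $s_{\min}\le1/2$. The one-round range of \cite{SZ22} is then
empty, and \cite{KSGPP} covers $s_{\max}\le1/2$. Two rounds in fact adapt for free exactly when
$s_{\max}<3/2$.

\subsection{Bayesian adaptation}\label{sec:bayes}
The empirical Bayes result \cite[Theorem 4.3]{KSGPP} extends in the same way. We take the aggregated
posterior of that paper, with $\sel$ as the set of active levels and the rounded observations as data.
Thus, under $\widetilde\Pi$, the levels $\vartheta_i$ are independent, with
\[
\vartheta_i\sim\cN\Big(\frac n{n+1}\hat\theta_i,\frac1{n+1}\Id\Big)\quad\text{for }i\in\sel,\qquad
\vartheta_i=0\quad\text{for }i\notin\sel .
\]
This distribution is a function of the messages in Algorithm~\ref{algo}, so it needs no further
communication.

\begin{theorem}\label{thm:bayes}
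There is a constant $C$, depending only on $L,s_{\min},s_{\max}$, such that for all $n\ge2$, $m\ge1$,
$\kappa\ge0$, $s\in\cS$ and $M>0$,
\[
\sup_{\theta\in\Bs}E_\theta\widetilde\Pi\big(\vartheta:\ \|\vartheta-\theta\|^2\ge Mn^{-2s/(1+2s)}\big)
\le C/M .
\]
\end{theorem}

\section{Conclusion}\label{sec:conclusion}
Over a wide range of smoothness and without shared randomness, the additive cost of adaptation per machine
is of order $m^2$ in one round \cite{CW22}, of order $\sqrt m\log m$ in two rounds, and negligible in
three. The cost that remains in two rounds is due to the lack of common random directions when the
machines first speak. Formula \eqref{eq:Delta} measures how fast a shared seed removes it.

We have not optimized the constants, and a practical choice of $\tau$ would need numerical calibration. The
procedure is explicit for $\kappa=0$. For $\kappa>0$ its fixed matrices come from a probabilistic existence
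argument, and an explicit construction with the same seed length would be useful. Extending the results to
regression with random design is a further open direction.

\newpage
\appendix
\section*{\LARGE Appendix}
\section{Notations}\label{app:notation}
Logarithms are natural unless a base is shown. For matrices, $\|\cdot\|$ is the operator norm and
$\|\cdot\|_F$ is the Frobenius norm. A centered variable $X$ has \emph{variance proxy} $\sigma^2$ if
$Ee^{\lambda X}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$. The constants $c,C$ may change from line
to line and never depend on $n,m,\kappa$. We use four standard facts.

\emph{Truncation.} If $w>0$ and $EX\le w$, then $X\le2w+(X-EX)^2/(4w)$. Hence, for every event $\cE$,
\begin{equation}\label{eq:trunc}
E[X\one_\cE]\le2wP(\cE)+\Var(X)/(4w).
\end{equation}

\emph{Bernstein's inequality} \cite[Chapter 2]{Ver18}. If $X_1,\dots,X_R$ are independent and centered, with
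sub-exponential norms at most $v$, then
$P(|\sum_jX_j|\ge y)\le2\exp(-c\min\{y^2/(Rv^2),y/v\})$. A product of two variables with variance proxy
$\sigma^2$ has sub-exponential norm at most $C\sigma^2$.

\emph{Hypercontractivity} \cite{Nel73}. Let $\OU_\rho f(\xi)=Ef(\rho\xi+\sqrt{1-\rho^2}Z)$, with $Z$
standard Gaussian. This operator multiplies the Hermite component of degree $j$ by $\rho^j$. For norms
under the standard Gaussian law and $1<r_1\le r_2<\infty$,
\begin{equation}\label{eq:hyper}
\|\OU_\rho f\|_{r_2}\le\|f\|_{r_1}\qquad\text{whenever }\rho^2\le(r_1-1)/(r_2-1).
\end{equation}

\emph{Gaussian likelihood ratios.} Let $\phi_{v,\sigma^2}$ be the density of $\cN(v,\sigma^2)$. For $r\ge1$
and $0<\epsilon\le1/2$, completing the square gives
\begin{align}
\int\phi_{v,1}^r\,\phi_{0,1+\epsilon}^{1-r}
&=\frac{(1+\epsilon)^{r/2}}{\sqrt{1+r\epsilon}}\exp\Big(\frac{r(r-1)v^2}{2(1+r\epsilon)}\Big)
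\le\exp\Big(\frac{r^2\epsilon^2}4+\frac{r(r-1)v^2}2\Big),\label{eq:LR1}\\
\int\phi_{0,1+\epsilon}^2\,\phi_{0,1}^{-1}&=(1-\epsilon^2)^{-1/2}\le e^{\epsilon^2}.\label{eq:LR2}
\end{align}

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:upper}}
Put $\Gamma=\sum_{i\le I}2^i\log(1+a_i)$. For $\theta\in\Bs$ we have $a_i\le L(d_s/2^i)^{1+2s}$. Splitting
the sum at $2^i=d_s$ gives
\begin{equation}\label{eq:Gamma}
\Gamma\le d_s\sum_{j\ge0}2^{-j}\big\{\log(1+L)+(1+2s)(j+1)\big\}+Ld_s^{1+2s}\sum_{2^i>d_s}2^{-2is}
\le Cd_s .
\end{equation}
By Lemma~\ref{lem:test} and $\min\{a,1\}\le2\log(1+a)$,
\begin{equation}\label{eq:sums}
\sum_{i\le I}2^iP(i\in\sel)\le C(\Gamma+I+1),\qquad \sum_{i\le I}2^ia_iP(i\notin\sel)\le C\Gamma .
\end{equation}
We also note that $(I+1)^3\le Cd_{s_{\max}}\le Cd_s$.

\emph{Risk.} Let $\varepsilon_i^{(k)}=q(x_i^{(k)})-\mu_i$ be the second-round errors, which we define for all
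$i\le I$, selected or not. At a selected level,
$\sqrt n(\hat\theta_i-\theta_i)=m^{-1/2}\sum_k\varepsilon_i^{(k)}$. The vector on the right has independent
centered coordinates with variance proxy $5/4$. Lemma~\ref{lem:round}(c) therefore gives
\[
nE\|\hat\theta_i-\theta_i\|^2\le2^ia_iP(i\notin\sel)+C\{2^iP(i\in\sel)+1\}.
\]
The levels above $I$ contribute at most $CN^{-2s}\le Cd_s^{-2s}=Cd_s/n$ to the risk. The risk bound now
follows from \eqref{eq:Gamma} and \eqref{eq:sums}.

\emph{Second round.} We have $\|\mu_i\|^2/2^i\le a_i$. By Lemma~\ref{lem:round}(b) and (c),
\[
E|M_k'|\le C\sum_{i\le I}\big\{2^iP(i\in\sel)+2^i\log(1+a_i)+1\big\}\le Cd_s .
\]

\emph{First round.} Fix a level and write $D=2^i$ and $a=a_i$. At a high level, the transmitted integer has
second moment at most
\[
\big(\|\mu_i\|^4+2D+4\|\mu_i\|^2\big)/D+1\le Da^2+4a+3\le4(1+Da)^2-1 .
\]
By Jensen's inequality, its expected length is at most $C\{1+\log(1+Da)\}\le C\{1+D\log(1+a)\}$.

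At a low level, \eqref{eq:alphamean} below shows that $E\|H_{t,u}\mu_i\|^2/R_t\le66a$. Apply
Lemma~\ref{lem:round}(b) given $U$, and then Jensen's inequality. The expected length over all scales is at
most
\[
C\sum_t\{b_t+R_t\log(1+66a)\}\le C\sum_tb_t+CD\log(1+a),
\]
because $\sum_tR_t\le2D$. There are at most $h$ scales, and $K_i=\min\{K,D/h\}$. Hence
\[
\sum_tb_t\le2h^2+2\sqrt{Dh/K_i}\,\sum_tt^{-1/2}\le C\big(h^2+\sqrt{Dh/K}\big).
\]
A low level satisfies $2^i\le m(i+1)$, which implies $2^i\le Cm\log(em)$. As $2^i\le N$ too, we get
$2^i\le CD_*$. The terms $\sqrt{Dh/K}$ grow geometrically in $i$, so their sum over the low levels is at most
$C\Delta$. Altogether $E|M_k|\le C\{\Gamma+(I+1)^3+\Delta\}\le C(d_s+\Delta)$. \qed

\subsection{Proof of Proposition \ref{prop:bench}}\label{app:bench}
We first set up a prior that is also used in the next proof. Choose $A\ge\max\{1,L\}$ so large that
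$A(L/A)^{1/(1+2s_{\min})}\ge16C_1$, and put
\[
\delta=\frac1{10A},\qquad\epsilon=\frac Am .
\]
For $s\in\cS$, let $D=D(s)$ be the largest power of two not exceeding $(L/A)^{1/(1+2s)}d_s$, and let
$p=D/2$. We take $n$ large enough that $D\ge2$. Then
\begin{equation}\label{eq:D}
8C_1d_s/A\le D\le d_s,\qquad AD^{1+2s}\le Ln .
\end{equation}
Given a $p$-dimensional subspace $V\subset\R^D$, let $\xi$ be standard Gaussian on $V$. The prior $\pi_V$
sets $\theta_i=\sqrt{A/n}\,\xi$ at the level with $2^i=D$, and sets all other levels to zero. We write
$x_k=x_i^{(k)}$ and $\mu=\mu_i=\sqrt\epsilon\,\xi$ for this level. By \eqref{eq:D}, $\theta\in\Bs$ whenever
$\|\xi\|^2\le D$. By Chebyshev's inequality, $P(\|\xi\|^2>D)\le2/p$.

Lemma~\ref{lem:long} shows that, for large $n$, the risk bound forces
\begin{equation}\label{eq:long}
\frac1m\sum_{k=1}^mP_{\pi_V}(\hat B_k>\delta p)\ge2\delta\qquad\text{for every such }V.
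\end{equation}
Let $B$ be the supremum in the proposition. By Markov's inequality, the left side of \eqref{eq:long} is at
most $2/p+B/(\delta p)$. For large $n$ this gives $B\ge\delta^2p\ge cd_s$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
If $\Delta<d_{s_{\max}}$, the theorem follows from Proposition~\ref{prop:bench}. Assume
$\Delta\ge d_{s_{\max}}$. Every Besov ball contains zero, so by the same proposition it is enough to prove
$m^{-1}\sum_kE_0\hat B_k\ge c\Delta$. All limits below are as $n\to\infty$, uniformly in $m$, $\kappa$ and
the protocol.

Take $A,\delta,\epsilon$ from Section~\ref{app:bench}, and put $\gamma=1/100$. Since
$D_*\log(eD_*)\ge d_{s_{\max}}^2$ and $D_*\le N\le n$, we have $D_*/d_{s_{\max}}\to\infty$. For large $n$
there is therefore an $s'\in\cS$ with $d_{s'}=\gamma D_*/(2A^2)$. Let $D=D(s')\asymp D_*$ and $p=D/2$.
Considering the cases $D_*\le m$ and $D_*>m$ shows that $D_*\le m\log(eD_*)$. Thus, for large $n$,
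\begin{equation}\label{eq:Lambda}
D\epsilon\le mD\epsilon^2=A^2D/m\le\gamma\log D .
\end{equation}
In particular $m\ge D/\log D$ and $D\epsilon^2\to0$. Define
\[
B=c_1\sqrt{\frac{D\log D}K},\qquad c_1^2=\frac{\gamma\delta}{600A^2}.
\]
Then $B\asymp\Delta\ge d_{s_{\max}}$, so $B/\log^2D\to\infty$. Also $B\le\sqrt{D\log D}$. We suppose that
\begin{equation}\label{eq:cheap}
\frac1m\sum_{k=1}^mE_0\hat B_k\le B,
\end{equation}
and construct a subspace $V$ for which \eqref{eq:long}, applied at smoothness $s'$, fails.

\paragraph{Step 1: a reference law.}
Let $\bar P$ be obtained from $P_0$ by giving the $x_k$ independent $\cN(0,(1+\epsilon)\Id_D)$ laws. Under
$\bar P$ the vectors $g_k=x_k/\sqrt{1+\epsilon}$ are standard Gaussian. A superscript $u$ means that the
seed is fixed at $u$. Put $X=\min\{|M_k|,D\}$ and $b_{k,u}=\bar E^uX$. The variable $X$ depends on machine $k$
alone. By \eqref{eq:LR2}, the chi-square divergence of $\bar P$ from $P_0$ on one machine is at most
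$e^{D\epsilon^2}-1\le2D\epsilon^2$. The Cauchy--Schwarz inequality, $X^2\le DX$ and \eqref{eq:Lambda} give
\[
b_{k,u}\le E_0^uX+\sqrt{2D^2\epsilon^2E_0^uX}\le2E_0^uX+\log^2D .
\]
Let $S_u=\sum_k(3b_{k,u}+4)$. By \eqref{eq:cheap}, $K^{-1}\sum_uS_u\le10mB$ for large $n$. Call $u$
\emph{good} if $S_u\le10mB/\delta$. At most a fraction $\delta$ of the seeds are not good.

\paragraph{Step 2: the subspace.}
Define the positive semidefinite matrices
\[
F_u=\sum_{k=1}^m\bar E^u\big[\bar E^u(g_k\mid M_k)\,\bar E^u(g_k\mid M_k)^\top\big],\qquad
F=\frac1K\sum_uF_u .
\]
Lemma~\ref{lem:mean} gives $\tr F_u\le S_u$, so $\tr F\le10mB$. Let $V$ be spanned by orthonormal
eigenvectors for the $p$ smallest eigenvalues of $F$. These eigenvalues are at most $20mB/D$. Put
$\rho^2=\epsilon/(1+\epsilon)$, and let $G_u$ be the compression of $\rho^2F_u$ to $V$. Since
$F_u\preceq KF$, every good $u$ satisfies
\begin{equation}\label{eq:G}
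\|G_u\|\le\frac{20AKB}D=\frac{20Ac_1^2\log D}B=o(1),\qquad \tr G_u\le\frac{10AB}\delta,
\end{equation}
and therefore
\begin{equation}\label{eq:GF}
3\|G_u\|_F^2\le3\|G_u\|\tr G_u\le\frac{600A^2KB^2}{\delta D}=\gamma\log D .
\end{equation}

\paragraph{Step 3: a set of typical signals.}
Fix a good $u$. In this step and the next we condition on $U=u$ and drop the superscript. Let
$\widetilde P_\xi$ be the law of one machine under which $x_k$ has independent components $\cN(\mu,\Id)$ on
$V$ and $\cN(0,(1+\epsilon)\Id)$ on $V^\perp$, with everything else as under $\bar P$. Then the
$V$-component of $g_k$ has law $\cN(\rho\xi,(1-\rho^2)\Id)$, and this is the only difference from $\bar P$.
Regard $M_k$ as the output of a channel whose input is this component. This is the setting of
Lemma~\ref{lem:product}, with $G=G_u$. In its notation, $\bar\nu_k$ and $\nu_{k,\xi}$ are the laws of $M_k$
under $\bar P$ and $\widetilde P_\xi$, and $\Phi_k(\xi)=\nu_{k,\xi}/\bar\nu_k-1$. Set
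$\beta=m/(12eA)^2$ and
\[
\cG=\Big\{\xi:\ \|\xi\|^2\le D,\quad\sum_k\|\Phi_k(\xi)\|^2\le\beta,\quad\xi^\top G_u\xi\le\beta\Big\}.
\]
We claim that $P(\xi\notin\cG)=o(1)$. The first condition fails with probability at most $2/p$. The third
fails with probability at most $\tr G_u/\beta=O(B/m)=o(1)$.

For the second condition, let $t=D^{3/4}$. Call a string $w$ \emph{common} if $\bar\nu_k(w)\ge e^{-t}$, and
\emph{rare} otherwise. We have $\nu_{k,\xi}(w)=\OU_\rho f_{k,w}(\xi)$ for a function $0\le f_{k,w}\le1$ with
mean $\bar\nu_k(w)$. By \eqref{eq:hyper},
\[
E_\xi\,\nu_{k,\xi}(w)^2\le\|f_{k,w}\|_{1+\rho^2}^2\le\bar\nu_k(w)^{2/(1+\rho^2)}\le\bar\nu_k(w)^{2-2\rho^2}.
\]
Since $E_\xi\nu_{k,\xi}(w)=\bar\nu_k(w)$, the common strings contribute at most $e^{2\epsilon t}-1$ to
$E_\xi\|\Phi_k(\xi)\|^2$. The rare strings have total $\bar\nu_k$-probability at most
\[
\bar P(|M_k|>t)+2^{t+1}e^{-t}\le(b_{k,u}+3)/t .
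\]
If $\|\xi\|^2\le D$, then $\|\mu\|^2\le D\epsilon$. By \eqref{eq:LR1} and \eqref{eq:Lambda}, the
one-machine likelihood ratio $d\widetilde P_\xi/d\bar P$ then has fourth moment at most
$\exp(4p\epsilon^2+6\|\mu\|^2)\le D^{8\gamma}$ under $\bar P$. Its conditional expectation given $M_k$ is
$1+\Phi_k(\xi)$, so $\bar E\Phi_k(\xi)^4\le2D^{8\gamma}$. Apply the Cauchy--Schwarz inequality on the rare
strings and Jensen's inequality in $k$. As $u$ is good,
\[
\frac1m\sum_kE_\xi\big[\one\{\|\xi\|^2\le D\}\|\Phi_k(\xi)\|^2\big]
\le e^{2\epsilon t}-1+\Big(\frac{20D^{8\gamma}B}{\delta t}\Big)^{1/2}=o(1).
\]
Here we used $\epsilon t\le D^{-1/4}\log D$ and $8\gamma+1/2<3/4$. Since $\beta$ is a fixed multiple of $m$,
Markov's inequality proves the claim.

\paragraph{Step 4: long messages remain unlikely.}
Fix $k$ and let $\cE=\{\hat B_k>\delta p\}$. Because there are only two rounds, $\cE$ is determined by
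\begin{equation}\label{eq:view}
\big(Y^{(k)},\ \omega_k,\ \omega_0,\ (M_l)_{l\ne k}\big).
\end{equation}
Let $P_\xi$ be the true law given $\xi$. Let $Q_\xi$ be the product law under which machine $k$ follows
$\bar P$ and every other machine follows $\widetilde P_\xi$. We change measure three times, each time by the
Cauchy--Schwarz inequality.

First, for $\xi\in\cG$, \eqref{eq:LR1} and \eqref{eq:Lambda} bound the second moment of $dP_\xi/dQ_\xi$
under $Q_\xi$ by $\exp(mD\epsilon^2+\|\mu\|^2)\le D^{2\gamma}$. Hence
\[
P_\xi(\cE)\le D^\gamma Q_\xi(\cE)^{1/2}.
\]
Second, the law of \eqref{eq:view} under $Q_\xi$ has density
$\prod_{l\ne k}\nu_{l,\xi}(M_l)/\bar\nu_l(M_l)$ with respect to its law under $\bar P$. The hypotheses of
Lemma~\ref{lem:product} hold for large $n$, by \eqref{eq:G}, $\rho^2\le A/m$ and the choice of $\beta$.
Using it with $J=\{l:l\ne k\}$, together with \eqref{eq:GF}, we get
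\[
E_\xi[\one_\cG(\xi)\,Q_\xi(\cE)]=\bar E[Z_J\one_\cE]\le\{2D^\gamma\bar P(\cE)\}^{1/2}.
\]
Third, \eqref{eq:LR2} and \eqref{eq:Lambda} give $\bar P(\cE)\le\{D^\gamma P_0(\cE)\}^{1/2}$. Combining the
three bounds, with Jensen's inequality in $\xi$, yields
\begin{equation}\label{eq:chain}
E_\xi[\one_\cG(\xi)\,P_\xi(\cE)]\le2D^{2\gamma}P_0(\cE)^{1/8}.
\end{equation}

\paragraph{Step 5: the contradiction.}
By \eqref{eq:cheap}, the average of $P_0^u(\hat B_k>\delta p)$ over $k$ and $u$ is at most $B/(\delta p)$.
Average \eqref{eq:chain} using Jensen's inequality, and add the probabilities that $u$ is not good and that
$\xi\notin\cG$. This gives
\[
\frac1m\sum_{k=1}^mP_{\pi_V}(\hat B_k>\delta p)
\le\delta+o(1)+2D^{2\gamma}\Big(\frac B{\delta p}\Big)^{1/8}=\delta+o(1),
\]
because $B\le\sqrt{D\log D}$ and $2\gamma<1/16$. For large $n$ this contradicts \eqref{eq:long}. So
\eqref{eq:cheap} is false, and the average cost at zero exceeds $B\ge c\Delta$. \qed

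\subsection{Proof of Corollary \ref{cor:free}}
Write $d=d_{s_{\max}}=\min_{s\in\cS}d_s$. The criterion $\Delta=O(d)$ follows from
Theorems~\ref{thm:upper} and~\ref{thm:lower}. For $\kappa=0$,
\[
\Delta^2\asymp\min\{m\log^2(em),\ N\log(eN)\}.
\]
The ratio $N\log(eN)/d^2$ tends to zero if $s_{\max}<2s_{\min}+1/2$, and to infinity otherwise. The first
case gives (ii). In the second case the criterion becomes $m\log^2(em)=O(d^2)$. Since $d$ is a fixed
positive power of $n$, this is equivalent to $m=O(d^2/\log^2n)$, which gives (i).

For (iii), $D_*\le\min\{m,N\}\log(eD_*)$ implies $\Delta\le\log(eN)=O(d)$. With three rounds, the first
messages can be empty, and the central machine can use its first reply to announce
$\lceil\log_2\min\{m,N\}\rceil$ random bits. \qed

\subsection{Proof of Theorem \ref{thm:bayes}}
The posterior mean differs from $\theta$ by $\frac n{n+1}(\hat\theta-\theta)-\frac1{n+1}\theta$. Therefore
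\[
E_\theta\int\|\vartheta-\theta\|^2\,d\widetilde\Pi(\vartheta)
\le2E_\theta\|\hat\theta-\theta\|^2+\frac{2\|\theta\|^2}{n^2}+\frac1n\sum_{i\le I}2^iP(i\in\sel).
\]
We have $\|\theta\|^2\le C$. By Theorem~\ref{thm:upper}, \eqref{eq:Gamma} and \eqref{eq:sums}, the right
side is at most $Cd_s/n$. Markov's inequality completes the proof. \qed

\section{Technical lemmas}
\subsection{Lemmas for the upper bound}
All constants in this subsection are universal.

\begin{lemma}\label{lem:round}
Let $X\sim\cN(v,\Id_R)$ and $\varepsilon=q(X)-v$.
\begin{enumerate}
\item[(a)] The coordinates of $\varepsilon$ are independent and centered, with variance proxy $5/4$.
\item[(b)] The code for the coordinates of $q(X)$ in a fixed set $J$ has length at most
\[
C\Big\{|J|+R\log(1+\|v\|^2/R)+\sum_{j\in J}\varepsilon_j^2\Big\}.
\]
In particular, its expected length is at most $C\{|J|+R\log(1+\|v\|^2/R)\}$.
\item[(c)] For any random vector $\varepsilon\in\R^R$ with the properties in (a), and any event $\cE$, we
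have $E[\|\varepsilon\|^2\one_\cE]\le C\{RP(\cE)+1\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $x$, the error $q(x)-x$ is centered and lies in an interval of length one. By Hoeffding's lemma it has
variance proxy $1/4$, which gives (a). For (b), use
$1+(v_j+\varepsilon_j)^2\le2(1+v_j^2)(1+\varepsilon_j^2)$ and
$\sum_{j\le R}\log(1+v_j^2)\le R\log(1+\|v\|^2/R)$. For (c), apply \eqref{eq:trunc} with $w=5R/4$ and
$\Var\|\varepsilon\|^2\le CR$.
\end{proof}

\begin{lemma}\label{lem:frames}
For integers $1\le R,K'\le D$ there are $R\times D$ matrices $H_0,\dots,H_{K'-1}$ with orthonormal rows such
that, for every $S\subset\{0,\dots,K'-1\}$,
\[
\Big\|\sum_{u\in S}H_u^\top H_u-\frac{|S|R}D\Id\Big\|\le\frac{|S|R}{2D}+64 .
\]
\end{lemma}
\begin{proof}
Let the $H_u$ be the first $R$ rows of independent Haar orthogonal matrices. Fix a unit vector $v$ and a set
$S$, and put $f=|S|R$. The variable $\|H_uv\|^2$ is distributed as $\sum_{j\le R}g_j^2/\|g\|^2$ with
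$g\sim\cN(0,\Id_D)$, and this ratio is independent of $\|g\|^2$. Hence $D\|H_uv\|^2$ is distributed as a
conditional expectation of a $\chi^2_R$ variable. For $X=D\sum_{u\in S}\|H_uv\|^2$, Jensen's inequality gives
\[
Ee^{\lambda(X-f)}\le Ee^{\lambda(\chi_f^2-f)}\le e^{2f\lambda^2},\qquad|\lambda|\le1/4 .
\]
Taking $\lambda=\pm1/8$, we get $P(|X-f|>f/4+32D)\le2e^{-4D}$. The unit sphere has a $1/4$-net of at most
$9^D$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its
quadratic form on such a net \cite[Chapter 4]{Ver18}. There are at most $2^D$ sets $S$, and
$2\cdot18^De^{-4D}<1$. A union bound shows that suitable matrices exist.
\end{proof}

In the next two lemmas we fix a level $i\le I$ and drop it from $a_i$, $\mu_i$ and $T_{i,t}$. Put
$\alpha_t=m\|H_{t,u}\mu\|^2/R_t$ at a low level, and $\alpha_1=a$ at a high level. In both cases
$\alpha_t=a$ at the largest scale $t=K_i$.

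\begin{lemma}\label{lem:conc}
There is $c_0>0$ such that, for every scale $t$, every value of $U$ and every $w\ge\max\{\alpha_t,t\}$,
\[
P\big(|T_t-\alpha_t|\ge w/2\mid U\big)\le6e^{-c_0wh/t}.
\]
\end{lemma}
\begin{proof}
At a high level, $t=1$. With $z_k=x_i^{(k)}-\mu$ and rounding errors $\eta_k$,
\[
T_1-a=\frac1D\sum_k(\|z_k\|^2-D)+\frac2D\sum_k\langle\mu,z_k\rangle+\frac1{\sqrt D}\sum_k\eta_k .
\]
The second term is $\cN(0,4a/D)$, and the third has variance proxy $m/(4D)$. Apply Bernstein's inequality to
the first. Since $w\ge\max\{a,1\}$, each term has absolute value at least $w/6$ with probability at most
$2e^{-cwD/m}$. This suffices because $D/m>h/2$.

At a low level, condition on $U$ and write $R=R_t$, $b=b_t$ and $v=H_{t,u}\mu$. Then
$\bar q=v+\varepsilon$ and $\bar q'=v+\varepsilon'$. The groups are disjoint and the rows of $H_{t,u}$ are
orthonormal, so the $2R$ coordinates of $\varepsilon$ and $\varepsilon'$ are independent and centered. They
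have variance proxy $5/(4r_t)\le5R/(mb)$. Now
\[
T_t-\alpha_t=\frac mR\langle v,\varepsilon+\varepsilon'\rangle+\frac mR\langle\varepsilon,\varepsilon'\rangle .
\]
The first term has variance proxy $10\alpha_t/b$, so its absolute value is at least $w/4$ with probability at
most $2e^{-cwb}$. For the second term, Bernstein's inequality gives the bound
$2\exp(-c\min\{w^2b^2/R,wb\})$. It remains to use $b\ge h$, $b^2/R\ge h/t^2$ and $w\ge t\ge1$.
\end{proof}

\begin{lemma}\label{lem:test}
With $\tau=\max\{1,1/c_0\}$, every level $i\le I$ satisfies
\[
P(i\in\sel)\le C(\min\{a,1\}+2^{-i}),\qquad a\,P(i\notin\sel)\le C\min\{a,1\}.
\]
\end{lemma}
\begin{proof}
We first record two properties of the seed:
\begin{equation}\label{eq:alphamean}
E\alpha_t\le66a,\qquad P(\alpha_t<a/4)\le256/t .
\end{equation}
Both are trivial at a high level or if $a=0$. Otherwise, recall that $u$ is uniform on $K_i$ values and that
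$K_iR_t/D=t$. Lemma~\ref{lem:frames}, applied to the set of all $u$, gives
$E\alpha_t\le a(3t/2+64)/t\le66a$. Applied to $S=\{u:\alpha_t<a/4\}$, it gives
$|S|R_t/(2D)-64\le|S|R_t/(4D)$. This is $|S|/K_i\le256/t$.

If $\alpha_t\le\tau t/2$, Lemma~\ref{lem:conc} with $w=\tau t$ gives $P(T_t>\tau t\mid U)\le6e^{-h}$. By
Markov's inequality and a union bound over at most $h$ scales,
\[
P(i\in\sel)\le\sum_t\frac{132a}t+6he^{-h}\le264a+C2^{-i}.
\]
Probabilities are at most one, so the first claim follows.

The second claim is trivial for $a<8\tau$. For $a\ge8\tau$, let $t$ be the largest scale with
$t\le a/(8\tau)$. If $t=K_i$, then $\alpha_t=a$. If $t<K_i$, then $t>a/(16\tau)$. In either case
$P(\alpha_t<a/4)\le C/a$, by \eqref{eq:alphamean}. When $\alpha_t\ge a/4\ge2\tau t$, Lemma~\ref{lem:conc}
with $w=\alpha_t$ gives $P(T_t\le\tau t\mid U)\le6e^{-yh}$, where $y=c_0a/(4t)\ge2$. Finally,
$yh\ge y+h-1$ and $t\le D\le e^h$, so
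\[
ae^{-yh}\le\frac{4e}{c_0}\,(te^{-h})(ye^{-y})\le\frac4{c_0}.\qedhere
\]
\end{proof}

\subsection{Lemmas for the lower bound}
The first two lemmas adapt the Fisher information method of \cite{BHO20}, which rests on the van Trees
inequality \cite{GL95}, to truncated message lengths.

\begin{lemma}\label{lem:mean}
Let $z\sim\cN(0,\Id_p)$. Let $W$ be a random binary string, or a pair of such strings, jointly distributed
with $z$ and of total length $|W|$. Then
\[
E\|E(z\mid W)\|^2\le3E\min\{|W|,p\}+4 .
\]
\end{lemma}
\begin{proof}
Let $\nu(w)=P(W=w)>0$ and $v=E(z\mid W=w)$. By Jensen's inequality,
\[
e^{\|v\|^2}\le E(e^{\langle v,z\rangle}\mid W=w)\le e^{\|v\|^2/2}/\nu(w),
\]
so $\|v\|^2\le2\log(1/\nu(w))$. The inequality $\log x\le x/e$ gives
$\nu(w)\log(1/\nu(w))\le\nu(w)|w|\log4+4^{-|w|}/e$. Also $\sum_w4^{-|w|}\le4$. The values with $|w|\le p$
therefore contribute at most $3E[|W|\one\{|W|\le p\}]+8/e$. By Jensen's inequality and \eqref{eq:trunc}, the
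other values contribute at most $E[\|z\|^2\one\{|W|>p\}]\le2pP(|W|>p)+1/2$.
\end{proof}

\begin{lemma}\label{lem:long}
In the setting of Section~\ref{app:bench}, suppose that $p\ge\max\{73,4/\delta\}$. Then every two-round
protocol with risk at most $C_1d_s/n$ on $\Bs$ satisfies \eqref{eq:long}.
\end{lemma}
\begin{proof}
Project the estimator onto the ball of squared radius $AD/n$ in $V$, at the chosen level. When
$\|\xi\|^2\le D$, this does not increase the loss. Otherwise the new loss is at most $4A\|\xi\|^2/n$, and
\eqref{eq:trunc} gives $E[\|\xi\|^2\one\{\|\xi\|^2>D\}]\le9/2$. By \eqref{eq:D}, the Bayes risk of the
projected estimator is at most $AD/(8n)+18A/n<AD/(4n)$. After rescaling, we have a bounded estimator
$\hat\mu$ with values in $V$ and
\begin{equation}\label{eq:bayesup}
E\|\hat\mu-\mu\|^2<\epsilon p/2 .
\end{equation}

Let $z_k$ be the $V$-component of $x_k-\mu$, and let $\mathcal M$ consist of all the messages, $U$ and
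$\omega_0$. The Gaussian vector $W=\mu/\epsilon-\sum_kz_k$ is uncorrelated with every $\mu+z_k$. It is
therefore independent of the data and of $\mathcal M$, and so $E\langle\mu-\hat\mu,W\rangle=p$. Put
$\bar z_k=E(z_k\mid\mu,\mathcal M)$. Conditioning on $(\mu,\mathcal M)$ and applying the Cauchy--Schwarz
inequality gives
\[
p^2\le E\|\hat\mu-\mu\|^2\cdot E\Big\|\mu/\epsilon-\sum_k\bar z_k\Big\|^2 .
\]
Given $(\mu,U,\omega_0)$, the event that the messages take prescribed values is a product of events in the
independent variables $(Y^{(k)},\omega_k)$. Thus the $z_k$ are independent given $(\mu,\mathcal M)$, and
$E\langle\bar z_k,\bar z_l\rangle=E\langle z_k,z_l\rangle=0$ for $k\ne l$. Likewise
$E\langle\mu,\bar z_k\rangle=E\langle\mu,z_k\rangle=0$. The last factor in the display is therefore
$p/\epsilon+\sum_kE\|\bar z_k\|^2$.

To bound $E\|\bar z_k\|^2$, condition on $\mu$, $U$, $\omega_0$ and the data and private randomness of all
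other machines. Then $z_k$ is still standard Gaussian, and $(M_k,M_k')$ determines $\mathcal M$. Jensen's
inequality and Lemma~\ref{lem:mean} give $E\|\bar z_k\|^2\le3E\min\{\hat B_k,p\}+4$. If \eqref{eq:long}
failed, we would have $m^{-1}\sum_kE\min\{\hat B_k,p\}\le3\delta p$, and hence
\[
\sum_kE\|\bar z_k\|^2\le m(9\delta p+4)\le10\delta mp=p/\epsilon .
\]
This would give $E\|\hat\mu-\mu\|^2\ge\epsilon p/2$, contrary to \eqref{eq:bayesup}.
\end{proof}

The last lemma says that, after a truncation, the second moment of a mixture likelihood ratio is governed by
the part of the channels that is linear in the signal. Consider $m$ channels from $\R^p$ to countable sets.
Let $f_{k,w}(v)$ be the probability that channel $k$ has output $w$ on input $v$, and let $M_k$ be its output
on a standard Gaussian input $g$. Put
\[
\bar\nu_k(w)=Ef_{k,w}(g),\qquad\nu_{k,\xi}(w)=\OU_\rho f_{k,w}(\xi),\qquad
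\Phi_k(\xi)=\frac{\nu_{k,\xi}}{\bar\nu_k}-1\in L^2(\bar\nu_k),
\]
where outputs of probability zero are discarded, and let
\[
G=\rho^2\sum_{k=1}^mE\big[E(g\mid M_k)E(g\mid M_k)^\top\big].
\]

\begin{lemma}\label{lem:product}
Suppose that $0<\rho^2\le1/2$, $\|G\|\le1/5$, $0<\beta\le m$ and $12e\rho^2\sqrt{m\beta}\le1$. Let $\cG$ be a
measurable set on which $\sum_k\|\Phi_k(\xi)\|^2\le\beta$ and $\xi^\top G\xi\le\beta$. For
$J\subset\{1,\dots,m\}$ define
\[
Z_J(w)=E_\xi\Big[\one_\cG(\xi)\prod_{k\in J}\frac{\nu_{k,\xi}(w_k)}{\bar\nu_k(w_k)}\Big],
\qquad\xi\sim\cN(0,\Id_p).
\]
Then the second moment of $Z_J$ under $\bigotimes_{k\in J}\bar\nu_k$ is at most $2\exp(3\|G\|_F^2)$.
\end{lemma}
\begin{proof}
Work in the Hilbert space $\bigoplus_{k\in J}L^2(\bar\nu_k)$, and write $\Phi=(\Phi_k)_{k\in J}$. Let $\xi'$
be an independent copy of $\xi$. The second moment equals
\begin{equation}\label{eq:second}
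E\Big[\one_\cG(\xi)\one_\cG(\xi')\prod_{k\in J}\big(1+\langle\Phi_k(\xi),\Phi_k(\xi')\rangle\big)\Big]
\le E\big[\one_\cG(\xi)\one_\cG(\xi')\,e^{\langle\Phi(\xi),\Phi(\xi')\rangle}\big],
\end{equation}
where the inequality holds because the factors are nonnegative.

Write $\Phi=\Lambda+\Psi$, with linear part $\Lambda_k(\xi)(w)=\rho\langle\xi,E(g\mid M_k=w)\rangle$. Then
$\langle\Lambda(\xi),\Lambda(\xi')\rangle=\xi^\top G_J\xi'$, where $G_J\preceq G$ is the part of $G$ with
$k\in J$. On $\cG$ we have $\|\Phi\|\le\sqrt\beta$, $\|\Lambda\|\le\sqrt\beta$ and $\|\Psi\|\le2\sqrt\beta$.
Moreover,
\begin{equation}\label{eq:three}
\langle\Phi(\xi),\Phi(\xi')\rangle=\xi^\top G_J\xi'+\langle\Psi(\xi),\Phi(\xi')\rangle
+\langle\Lambda(\xi),\Psi(\xi')\rangle .
\end{equation}
For the first term, $9\|G_J\|^2\le1/2$ gives
\begin{equation}\label{eq:linear}
Ee^{3\xi^\top G_J\xi'}=\det(\Id-9G_J^2)^{-1/2}\le e^{9\|G_J\|_F^2}\le e^{9\|G\|_F^2}.
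\end{equation}

For the other two terms, fix a vector $\varphi=(\varphi_k)_{k\in J}$ with $\|\varphi\|^2\le\beta$. Define
\[
f(v)=\sum_{k\in J}\big\{E(\varphi_k(M_k)\mid g=v)-E\varphi_k(M_k)\big\}.
\]
This function is centered, and $\|f\|_2\le\sum_k\|\varphi_k\|\le\sqrt{m\beta}$. We have
$\langle\Phi(\xi),\varphi\rangle=\OU_\rho f(\xi)$. The Hermite component of degree one of this function is
$\rho\langle\xi,E[gf(g)]\rangle=\langle\Lambda(\xi),\varphi\rangle$. Hence
$\langle\Psi(\xi),\varphi\rangle=\OU_\rho f_{\ge2}(\xi)$, where $f_{\ge2}$ is the part of $f$ of degree at
least two. For $2\le r\le\rho^{-2}$, the identity $\OU_\rho=\OU_{1/\sqrt r}\OU_{\rho\sqrt r}$ and
\eqref{eq:hyper} give
\[
\|\OU_\rho f_{\ge2}\|_r\le\|\OU_{\rho\sqrt r}f_{\ge2}\|_2\le r\rho^2\sqrt{m\beta}.
\]
Let $X=3\langle\Psi(\xi),\varphi\rangle\one_\cG(\xi)$. We claim that
\[
\|X\|_r\le6r\rho^2\sqrt{m\beta}\le\frac r{2e}\qquad\text{for all integers }r\ge1 .
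\]
For $2\le r\le\rho^{-2}$ this follows from the preceding display, and for $r=1$ from $\|X\|_1\le\|X\|_2$.
For $r>\rho^{-2}$ it follows from $|X|\le6\beta\le6\sqrt{m\beta}$. Since $r!\ge(r/e)^r$, we conclude that
\begin{equation}\label{eq:nonlinear}
E\big[\one_\cG(\xi)e^{3\langle\Psi(\xi),\varphi\rangle}\big]\le Ee^{|X|}\le\sum_{r\ge0}2^{-r}=2 .
\end{equation}

Apply \eqref{eq:nonlinear} given $\xi'\in\cG$ with $\varphi=\Phi(\xi')$. Apply it again, with the roles of
$\xi$ and $\xi'$ exchanged, with $\varphi=\Lambda(\xi)$. By \eqref{eq:three}, \eqref{eq:linear} and
H\"older's inequality with three equal exponents, the right side of \eqref{eq:second} is at most
$(4e^{9\|G\|_F^2})^{1/3}\le2e^{3\|G\|_F^2}$.
\end{proof}

\end{document}
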